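# Multiple Bipartite Complete Matching Vertex Blocker Problem with Bounded Skills: Sharp Threshold, Integrality Gap and Approximability

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Multiple Bipartite Complete Matching Vertex Blocker Problem (MBCMVBP), nurses are distributed among shifts so that every shift can still fill its jobs after as many absences as possible. Laroche et al. proved that the problem is NP-hard and solved it by Branch-and-Cut on a formulation made of Hall inequalities. We compare the optimum with the value $z^*$ of its linear relaxation when each nurse is qualified for at most $d$ jobs of each shift, and we find a sharp threshold at $z^*\approx d$.

For every $d\ge3$, the optimum can be $0$ although $z^*\ge d-2$, and it is NP-hard to distinguish optimum $0$ from optimum at least $d-2$. In contrast, for an absolute constant $C$, if $z^*\ge d+C(d^2\ln d)^{1/3}$, then a solution of value at least $z^*-d/\mathrm e-C(dz^*\ln z^*)^{1/3}$ can be found in expected polynomial time, whatever the numbers of jobs and shifts. The constant $1/\mathrm e$ is tight for the relaxation, and improving it is NP-hard. Thus, on instances with $z^*\ge\kappa d$, the worst integrality ratio and the approximation threshold both tend, as $d\to\infty$, to $0$ for fixed $\kappa<1$ and to $1-1/(\mathrm e\kappa)$ for fixed $\kappa>1$.

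*Keywords:* matching blocker problem, surplus, integrality gap, hardness of approximation, Lovász Local Lemma

## 1. Introduction

A blocker problem measures the robustness of a structure by the number of deletions needed to destroy it. For an assignment of nurses to jobs, the relevant quantity is the *surplus* of the qualification graph, which is the largest number of absences that can always be absorbed.

Laroche, Marchetti, Martin, Nagih and Róka [14] introduced a version with several shifts. A bipartite graph $G=(U\cup V,E)$ and a partition $\{U_1,\dots,U_m\}$ of $U$ are given. The *Multiple Bipartite Complete Matching Vertex Blocker Problem* (MBCMVBP) asks for a partition $\{V_1,\dots,V_m\}$ of $V$ that maximizes the least surplus of the graphs $G[U_i\cup V_i]$. They proved NP-hardness, built a Branch-and-Cut algorithm on their *natural formulation*, and proposed to look for further valid inequalities. They also identified the number of skills per nurse as a key parameter of their experiments.

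We ask how good the natural formulation is in terms of this parameter, and how much any tractable strengthening can gain.

*Our contributions.* Suppose that each nurse has at most $d$ neighbors in each $U_i$. Let $\mathrm{OPT}$ be the optimum and $z^*$ the value of the linear relaxation.

- Below $d$, the relaxation may fail completely. For every $d\ge3$, there are instances with two shifts, $z^*\ge d-2$ and $\mathrm{OPT}=0$. It is NP-hard to distinguish $\mathrm{OPT}\ge d-2$ from $\mathrm{OPT}=0$ (Theorem 1).
- Slightly above $d$, it can be rounded. If $z^*\ge d+C(d^2\ln d)^{1/3}$, a randomized algorithm loses at most $d/\mathrm e+C(dz^*\ln z^*)^{1/3}$ (Theorem 3). This loss is $(1/\mathrm e+o(1))d$ when $z^*=o(d^2/\ln d)$.
- For large $d$ and every integer $k\ge d$, a loss of $(1/\mathrm e-\varepsilon)d$ from the value $k$ does occur, and it is NP-hard to avoid. The number of shifts needed depends only on $\varepsilon$ (Theorem 2).

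The guaranteed surplus therefore jumps from $0$ to about $0.632\,d$ while $z^*$ increases by $o(d)$. On both sides of the jump, no polynomially separable family of valid inequalities improves these guarantees to first order, unless $\mathrm P=\mathrm{NP}$. Using the recent solution of the Komlós conjecture [9], we also show that the largest additive gap of an instance with $z^*\ge0$ lies between $d-2$ and $d+11\sqrt d$. No other result of the paper depends on [9].

*Related work.* The closest work is [14]; see also [17]. Its reduction has unbounded degrees and separates two consecutive values of the optimum. We know of no published approximation guarantee or integrality gap bound for the MBCMVBP. Adjiashvili, Bindewald and Michaels [1] study the cheapest set of machines that tolerates one failure, and Bentert et al. [4] study fault-tolerant matroid bases. Both papers select one robust set, whereas here several sets compete for the same elements.

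For column-sparse linear systems, rounding errors independent of the dimension go back to Beck and Fiala [3] and Karp et al. [11]. Leighton et al. [15] obtain such bounds by iterating the Local Lemma. These results do not apply directly to Hall inequalities, since one variable occurs in exponentially many of them. The factor $1-1/\mathrm e$ is familiar from submodular maximization [5, 6, 7, 12]. Here, however, a surplus is a matroid rank minus $|U_i|$, so a constant-factor loss in the rank can destroy it.

We group the Hall inequalities by a container argument in the style of Kleitman and Winston [13] and Sapozhenko [20]. We then show that, above the threshold, the factor $1-1/\mathrm e$ has to be paid only on a matching of size about $d$.

*Organization of the paper.* Section 2 fixes notation and collects the tools. Section 3 contains the hardness results and the gap examples. Section 4 gives the rounding algorithms and combines them with the lower bounds. Section 5 lists the cases left open.

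## 2. Basic notions and definitions

*Instances.* Vertices of $U$ are *jobs*, vertices of $V$ are *nurses*, and the sets $U_i$ are *shifts*. We write $N(S)$ for the neighborhood of $S$, $[n]=\{1,\dots,n\}$, and $w(T)=\sum_{v\in T}w_v$. The *value* of a partition $\{V_1,\dots,V_m\}$ of $V$ is
$$\min\{\,|N(S)\cap V_i|-|S| \;:\; i\in[m],\ \emptyset\ne S\subseteq U_i\,\},$$
and $\mathrm{OPT}$ is the largest value of a partition. An instance is *$d$-skilled* if every nurse has at most $d$ neighbors in each shift.

*Natural formulation.* A *fractional solution of value $k$* is a vector $x\ge0$ such that
$$\sum_{i\in[m]}x^i_v=1,\qquad v\in V,\tag{1}$$
$$x^i(N(S))-|S|\ge k,\qquad i\in[m],\ \emptyset\ne S\subseteq U_i.\tag{2}$$
The largest feasible $k$ is denoted by $z^*$. The left-hand side of (2) is submodular in $S$, so these inequalities can be separated, and $z^*$ computed, in polynomial time (see [14]).

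The *weight* of a job $u\in U_i$ is $x^i(N(u))$. In a fractional solution of value $k$, all weights are at least $k+1$.

**Lemma 1.** *Consider a $d$-skilled instance and a vector $x\ge0$ satisfying (1).*

1. *If $S\subseteq U_i$, $T\subseteq V$ and $x^i(N(u)\cap T)\ge a$ for all $u\in S$, then $a|S|\le d\,x^i(T)$.*
2. *If all jobs have weight at least $a\ge d$, then every nonempty $S\subseteq U_i$ satisfies*
$$x^i(N(S))-|S|\ \ge\ (1-d/a)\,x^i(N(S))\ \ge\ a-d.$$
3. *If $z^*\ge0$, a partition of nonnegative value can be found in polynomial time.*

*Proof.* Item 1 follows by summing over $u\in S$, since each nurse is counted at most $d$ times. Item 2 follows from item 1 with $T=N(S)$, and from $x^i(N(S))\ge a$.

For item 3, take a fractional solution of value $0$. Every $S\subseteq U$ satisfies $|N(S)|\ge\sum_i x^i(N(S\cap U_i))\ge|S|$. By Hall's theorem, some matching covers $U$. Put each matched nurse in the shift of its job. □

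*Connected and linked sets.* A nonempty set $S$ of jobs is *connected* if $G[S\cup N(S)]$ is connected. It is *linked* if it induces a connected subgraph of the auxiliary graph that joins jobs at distance at most $4$ in $G$. Connected sets are linked.

**Observation 1.** *If $x$ violates (2) for some $k\ge0$, a connected violating set can be found in polynomial time.*

Indeed, the left-hand side of (2) is additive over connected components, so some component of a violating set is violating.

*Resampling.* We use the following theorem of Moser and Tardos [18]. Consider finitely many events determined by independent variables. Suppose that numbers $p_B\in(0,1)$ satisfy $\Pr[B]\le p_B\prod_{B'}(1-p_{B'})$, where $B'$ ranges over the other events sharing a variable with $B$. Sample all variables, and repeatedly resample the variables of an arbitrary event that currently holds. Then the expected number of resamplings is at most $\sum_Bp_B/(1-p_B)$.

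**Lemma 2.** *Let $G$ have maximum degree at most $\Delta\ge2$, and attach an independent random variable to each nurse. For each set $A$ of some family of linked sets, let $B_A$ be an event determined by the nurses at distance at most $3$ from $A$, with $\Pr[B_A]\le\Delta^{-18|A|}$. Then the expected number of resamplings is at most $|U|$.*

*Proof.* The auxiliary graph has maximum degree at most $\Delta^4$. A linked set of size $s$ containing $u$ is the vertex set of a walk of length $2(s-1)$ from $u$ in this graph. Hence there are at most $\Delta^{8s}$ such sets. With $p_A=\Delta^{-16|A|}$, we get $\sum_{A\ni u}p_A\le2\Delta^{-8}$.

If $B_A$ and $B_{A'}$ share a variable, then $A'$ contains one of the at most $\Delta^6|A|$ jobs within distance $6$ of $A$. The corresponding numbers $p_{A'}$ thus sum to at most $|A|/2$, and
$$\prod_{A'}(1-p_{A'})\ge\mathrm e^{-|A|}\ge\Delta^{-2|A|}.$$
The theorem applies, and $\sum_Ap_A/(1-p_A)\le|U|$. □

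*Concentration.* Let $r$ be a matroid rank function, and let $X$ contain each element independently with its own probability. For $0\le\mu\le\mathbb E\,r(X)$ and $\gamma\in(0,1)$,
$$\Pr[r(X)<(1-\gamma)\mu]\le\exp(-\gamma^2\mu/2).\tag{3}$$
This is proved in [6] for all nonnegative monotone submodular functions with marginal values in $[0,1]$. For $r(X)=|X|$, it is the Chernoff bound.

## 3. Complexity and integrality gap

In the constructions of this section, every nurse has at most $d$ neighbors in total. In particular, the instances are $d$-skilled.

### 3.1. Below the threshold

**Theorem 1.** *Fix $d\ge3$. Among instances with two shifts, nurse degrees at most $d$ and $z^*\ge d-2$, it is NP-hard to distinguish $\mathrm{OPT}\ge d-2$ from $\mathrm{OPT}=0$. Both cases occur.*

*Proof.* Let $k=d-2$. Take a 3-SAT formula $\Phi$ with three distinct variables in each clause, and let $\Psi$ consist of $2k-1$ copies of $\Phi$ on disjoint variables. The instance has three parts, the first of which is the usual truth-setting cycle of matching reductions.

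- *Cycles.* For a variable $\xi$ with $o\ge1$ occurrences in $\Psi$, create nurses $p_j,n_j$ for $j\in\mathbb Z_{ko}$. For each $j$, create a job of $U_1$ adjacent to $p_j,n_j$ and a job of $U_2$ adjacent to $n_j,p_{j+1}$. These jobs are called *ports*.
- *Clauses.* For each clause of $\Psi$, create a job of $U_1$ with a private nurse. For each literal of the clause, join this job to $k$ nurses of the corresponding cycle. Use nurses $p_j$ for a positive literal and nurses $n_j$ for a negative one. Each cycle nurse is used by at most one clause.
- *Pools.* For each shift, number its ports $1,\dots,P$ and create new nurses $w_1,\dots,w_{Pk}$. Join port $j$ to $w_{(j-1)k+1},\dots,w_{jk}$. For $t=1,\dots,(P-1)k$, add to the shift a *filler* job adjacent to $w_t,\dots,w_{t+k}$.

Cycle nurses have degree at most $3$. A pool nurse is adjacent to one port and at most $k+1$ fillers, so its degree is at most $d$.

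**Claim 1.** *We have $z^*\ge k$. If $\Phi$ is satisfiable, then $\mathrm{OPT}\ge k$.*

Give the pool nurses and private nurses to their own shift. Choose $a_\xi\in[0,1]$ for each variable. On its cycle, set $x^1_{p_j}=a_\xi$, $x^1_{n_j}=1-a_\xi$ and $x^2=1-x^1$. Every port receives weight exactly $1$ from its two cycle nurses, and ports of the same shift have no common cycle nurse.

Let $S\subseteq U_i$ contain a port or a filler, and let $f$ be its number of fillers. Then $S$ has at least $k+f$ neighbors in the pool. If $f=0$, one port supplies them. Otherwise, the first filler supplies $k+1$ and every later filler supplies a new one. Adding the cycle nurses of the ports and the private nurses of the clause jobs gives $x^i(N(S))\ge|S|+k$.

If $S\neq\emptyset$ contains only clause jobs, then $x^1(N(S))\ge|S|+k\tau$, where $\tau$ is the sum of the values under $a$ of the three literals of any one of them. We have $\tau\ge1$ when $a\equiv1/2$, and also when $a$ is a satisfying assignment. This proves the claim.

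**Claim 2.** *If $\mathrm{OPT}\ge1$, then $\Phi$ is satisfiable.*

Take a partition of value at least $1$. Call a port of $U_i$ *starved* if neither of its cycle nurses is in $V_i$. Suppose that $U_i$ has $s\ge1$ starved ports. Together with all fillers of $U_i$, they form a set of $(P-1)k+s$ jobs with at most $Pk$ neighbors in $V_i$. Hence $s\le k-1$.

There are thus at most $2k-2$ starved ports, and some copy of $\Phi$ has none. A cycle of this copy has as many ports as nurses, and each of its nurses is adjacent to exactly one port of the shift to which it is given. So every port has exactly one cycle nurse in its own shift. It follows that
$$p_j\in V_1\iff n_j\in V_2\iff p_{j+1}\in V_1.$$
Set a variable to true if its nurses $p_j$ are in $V_1$. Each clause job has at least two neighbors in $V_1$, and one of them must represent a true literal. This proves the claim.

By Claim 1 and Lemma 1, we always have $\mathrm{OPT}\ge0$. An unsatisfiable formula therefore gives $\mathrm{OPT}=0$. □

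Degree $3$ is the smallest degree at which computing the optimum is hard.

**Proposition 1.** *If every nurse has degree at most $2$, then $\mathrm{OPT}=\lfloor z^*\rfloor$.*

*Proof.* Let $k=\lfloor z^*\rfloor$, and let $V'$ be the set of nurses adjacent to two different shifts. Give every other non-isolated nurse to the only shift in which it has neighbors. Consider the vectors $w\in\mathbb R_+^U$ satisfying
$$w(S)\ge|S|+k-|N(S)\setminus V'|\quad(\emptyset\ne S\subseteq U_i,\ i\in[m]),$$
$$w(Z)\le|N(Z)\cap V'|\quad(Z\subseteq U).$$
The lower bounds form an intersecting supermodular function, and the upper bounds are submodular. By the intersection theorem for integral generalized polymatroids [8], this polytope is integral. It is nonempty, since an optimal fractional solution gives the point $w_u=x^i(N(u)\cap V')$, $u\in U_i$.

Take an integral point $w$. By Hall's theorem, each job $u$ can be given $w_u$ of its neighbors in $V'$, with no nurse used twice. The resulting partition has value at least $k$. □

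### 3.2. Above the threshold

**Theorem 2.** *For every $\varepsilon\in(0,1/\mathrm e)$, there are $d_0$ and $m_0$ such that the following statements hold for all integers $k\ge d\ge d_0$, on instances with at most $m_0$ shifts and nurse degrees at most $d$.*

1. *Some instance has $z^*\ge k$ and $\mathrm{OPT}\le k-(1/\mathrm e-\varepsilon)d$.*
2. *It is NP-hard to distinguish $\mathrm{OPT}\ge k$ from $\mathrm{OPT}\le k-(1/\mathrm e-\varepsilon)d$.*

Both statements use the same construction.

**Definition 1.** A *request system* consists of a finite set $W$ and families $\mathcal F_1,\dots,\mathcal F_m$ of subsets of $W$, called *requests*. Repeated sets count as different requests. The *load* is the largest number of requests containing one element. A partition $\{W_1,\dots,W_m\}$ of $W$ *misses* a request $F\in\mathcal F_i$ if $F\cap W_i=\emptyset$.

**Lemma 3.** *Let $k\ge d$ be fixed. From a request system of load at most $d$, one can build in polynomial time an instance with $m$ shifts and nurse degrees at most $d$ that has the following properties.*

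1. *If $y\ge0$ satisfies $\sum_iy^i_w=1$ for all $w\in W$ and $y^i(F)\ge1$ for all $i$ and $F\in\mathcal F_i$, then $z^*\ge k$. If $y$ is also integral, then $\mathrm{OPT}\ge k$.*
2. *If every partition of $W$ misses at least a fraction $\lambda>0$ of all requests, then $\mathrm{OPT}\le k-\lambda d$.*

*Proof.* Create the nurses $W\times[d]$. For each request $F\in\mathcal F_i$, create a set $K_F$ of $k$ new nurses and $d$ jobs $(F,c)\in U_i$, $c\in[d]$. Join $(F,c)$ to $K_F$ and to $F\times\{c\}$. All nurse degrees are at most $d$.

For item 1, give $K_F$ to the shift of $F$ and use $y$ on each copy of $W$. Let $S\subseteq U_i$ contain jobs of $g\ge1$ requests, with $s$ jobs from the first one. Then $x^i(N(S))\ge gk+s$ and $|S|\le s+(g-1)d$. As $k\ge d$, inequality (2) holds.

For item 2, a partition of the nurses induces a partition of each of the $d$ copies of $W$. By averaging, some request $F\in\mathcal F_i$ is missed in at least $\lambda d$ copies. The corresponding jobs have no neighbor in $V_i$ outside $K_F$. □

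*Proof of Theorem 2.* For item 1, let $m\ge3$ and $|W|=m^2$, and let every $\mathcal F_i$ consist of all $m$-subsets of $W$. The load depends only on $m$, and $y\equiv1/m$ satisfies item 1 of Lemma 3. The function $n\mapsto\binom nm$ is convex on the nonnegative integers. Hence any partition misses a fraction
$$\frac1m\sum_{i}\frac{\binom{m^2-|W_i|}{m}}{\binom{m^2}{m}}\ \ge\ \frac{\binom{m^2-m}{m}}{\binom{m^2}{m}}\ \ge\ \Bigl(1-\frac1{m-1}\Bigr)^m$$
of the requests. This exceeds $1/\mathrm e-\varepsilon$ for large $m$.

For item 2, we adapt Feige's coverage construction [7], which was carried over to allocation problems in [12]. A *Label Cover* instance consists of a biregular bipartite graph with sides $A,B$, alphabets $\mathbb Z_m$ and $\Sigma$, and a map $\pi_{ab}:\mathbb Z_m\to\Sigma$ for each edge. A labeling $\sigma$ satisfies $ab$ if $\pi_{ab}(\sigma(a))=\sigma(b)$. For every $\eta>0$, it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a fraction $\eta$. This holds with degrees and alphabet sizes bounded in terms of $\eta$ [2, 7, 19].

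Choose integers $h\ge2$ and $r$, and then $\eta$, so that
$$(1-1/h)^h\ge1/\mathrm e-\varepsilon/3,\qquad h/r\le\varepsilon/3,\qquad h^2r^2\eta\le\varepsilon/3.$$
Let $W=A\times\mathbb Z_m$, and index the shifts by $\mathbb Z_m$. For each $b\in B$, each tuple $(a_1,\dots,a_h)$ of neighbors of $b$, and each map $\phi:\Sigma\to[h]$, put in $\mathcal F_i$ the request
$$\{(a_j,\ell+i)\;:\;j\in[h],\ \ell\in\mathbb Z_m,\ \phi(\pi_{a_jb}(\ell))=j\}.$$
The load is bounded in terms of $\varepsilon$.

Suppose that $\sigma$ satisfies all edges. The sets $W_i=\{(a,\sigma(a)+i):a\in A\}$ partition $W$. They miss no request, as is seen by taking $j=\phi(\sigma(b))$. So $\mathrm{OPT}\ge k$.

Suppose now that no labeling satisfies more than a fraction $\eta$ of the edges. Take any partition of $W$, and set $L_i(a)=\{\ell:(a,\ell+i)\in W_i\}$. Then $\sum_i|L_i(a)|=m$ for every $a$. Choose a request $(i,b,a_1,\dots,a_h,\phi)$ uniformly, and let $P_j=\pi_{a_jb}(L_i(a_j))$. Since $\mathbb E|L_i(a_j)|=1$, the probability that one of the $h$ lists has more than $r$ elements is at most $h/r$.

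For $j\ne j'$, we have
$$\Pr\bigl[\,|L_i(a_j)|\le r,\ |L_i(a_{j'})|\le r,\ P_j\cap P_{j'}\ne\emptyset\,\bigr]\le r^2\eta.\tag{4}$$
To see this, fix $i$ and label every $a$ by a random element of $L_i(a)$. Independently, label every $b$ by the projection of a random element of the list of a random neighbor. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $r^{-2}$ times the probability in (4) conditioned on $i$. This proves (4).

Consequently, $P_1,\dots,P_h$ are pairwise disjoint with probability at least $1-2\varepsilon/3$. When they are, the probability over $\phi$ that the request is missed equals $(1-1/h)^{\sum_j|P_j|}$. By Jensen's inequality, the fraction of missed requests is at least
$$\mathbb E\Bigl[(1-1/h)^{\sum_j|L_i(a_j)|}\Bigr]-\frac{2\varepsilon}3\ \ge\ (1-1/h)^h-\frac{2\varepsilon}{3}\ \ge\ \frac1{\mathrm e}-\varepsilon.$$
Lemma 3 completes the proof, with $d_0$ the larger of the two load bounds. □

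## 4. Rounding the natural formulation

The main result of this section matches both lower bounds.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Given a $d$-skilled instance with $d\ge2$ and $z^*\ge d+C(d^2\ln d)^{1/3}$, a randomized algorithm finds a partition of value at least*
$$z^*-\frac d{\mathrm e}-C\,(d\,z^*\ln z^*)^{1/3}.$$
*Its expected running time is polynomial, even when $d$ and $m$ are part of the input.*

We first give a coarse bound, which handles very large $z^*$. We then make all degrees polynomial in $z^*$, and finally round the sparse instance.

### 4.1. Rounding the weights of the jobs

Guo, Fang and Lu [9, Theorem 1.1] proved that any finite family of real vectors of Euclidean norm at most $1$ has a signed sum of maximum norm less than $3\sqrt{2\pi}$. A shorter proof, with a larger constant, is given in [10]. We use this theorem only in item 2 below.

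**Proposition 2.** *Consider a $d$-skilled instance with $z^*\ge0$.*

1. *A partition of value at least $z^*-2d$ can be found in polynomial time.*
2. *We have $\mathrm{OPT}\ge z^*-d-11\sqrt d$.*

*Proof.* Suppose that a partition gives every job weight at least $a$. Then Lemma 1 yields a partition of value at least $a-d$, by its item 2 if $a\ge d$ and by its item 3 otherwise. It therefore suffices to round an optimal fractional solution $x$ with little loss in the weights.

For item 1, we follow [3, 11]. Variables that reach $0$ or $1$ are frozen. A job $u\in U_i$ is *released* as soon as the unfrozen variables $x^i_v$, $v\in N(u)$, sum to at most $d$.

Suppose that $n'\ge1$ nurses have unfrozen variables. There are at least $2n'$ such variables, and they sum to $n'$. Each is counted by at most $d$ jobs, so fewer than $n'$ jobs are unreleased. Preserving (1) and the weights of these jobs takes fewer than $2n'$ equations. Passing to a vertex of the resulting polytope thus freezes another variable. When a job is released, it still has its initial weight, so its final weight is at least $z^*+1-d$.

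For item 2, we round one binary digit at a time, as in [16]. For large $J$, approximate $x$ by multiples of $2^{-J}$, preserving (1) and keeping all weights at least $z^*$. For $j=J,\dots,1$, every nurse has an even number of entries that are odd multiples of $2^{-j}$. Pair them.

To a pair $x_v^i,x_v^{i'}$, associate the vector of $\mathbb R^U$ equal to $1$ on $N(v)\cap U_i$, to $-1$ on $N(v)\cap U_{i'}$, and to $0$ elsewhere. Its norm is at most $\sqrt{2d}$. Sign these vectors by [9], and transfer $2^{-j}$ within each pair in the direction given by its sign. All entries become multiples of $2^{-j+1}$, and each weight changes by less than $2^{-j}\cdot6\sqrt{\pi d}$. The final weights are at least $z^*-11\sqrt d$. □

Together with Theorem 1, this gives the following.

**Corollary 1.** *For $d\ge3$, the supremum of $z^*-\mathrm{OPT}$ over all $d$-skilled instances with $z^*\ge0$ lies between $d-2$ and $d+11\sqrt d$.*

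### 4.2. Sparsification

In a $d$-skilled instance, jobs may have arbitrarily many neighbors, and nurses may be adjacent to arbitrarily many shifts. We remove both obstacles by iterated sampling, an idea taken from [15].

**Lemma 4.** *Let a $d$-skilled instance and a fractional solution of integer value $k\ge d+1$ be given. In expected polynomial time, one can find a spanning subgraph of maximum degree at most $k^{100}$ and a fractional solution of value $k-1$ on it.*

*Proof.* We maintain a bound $\Delta$ on the maximum degree. Initially, it is the least number of the form $2^{2^j}$ that is at least $|U|+|V|$. While $\Delta>k^{100}$, we perform a round that replaces $\Delta$ by $\sqrt\Delta$ and lowers the value by $\eta=1/\log_2\Delta$. The losses double from round to round, and the last is below $1/100$. Their sum is therefore less than $1$.

Consider a round that starts with a solution $x$ of value $\ell$, where $k-1+\eta\le\ell\le k$. Set
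$$Q=36k^4\log_2^3\Delta,\qquad\gamma=\eta/k^2.$$
Each nurse $v$ draws $Q$ independent shifts from the distribution $(x^i_v)_i$. Let $\tilde x^i_v$ be the fraction of its draws equal to $i$. For each connected $S\subseteq U_i$, let $B_S$ be the event $\tilde x^i(N(S))-|S|<\ell-\eta$.

Put $\mu=x^i(N(S))$. All weights are at least $k\ge d+1$, so Lemma 1 gives $\mu\le k(\mu-|S|)$. Hence
$$(1-\gamma)\mu-|S|\ \ge\ (1-\eta/k)(\mu-|S|)\ \ge\ \ell-\eta.$$
By the Chernoff bound and $\mu\ge|S|$,
$$\Pr[B_S]\le\exp(-\gamma^2Q\mu/2)\le\Delta^{-18|S|}.$$
Lemma 2 and Observation 1 now give, in expected polynomial time, a vector $\tilde x$ of value $\ell-\eta$.

Delete every edge $uv$ with $u\in U_i$ and $\tilde x^i_v=0$. This does not affect (2). Then *trim* every job with more than $Qk^2$ edges, keeping exactly $Qk^2$ of them. Trimmed jobs have weight at least $k^2$, and all other jobs have weight at least $k$.

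Sets without a trimmed job are unaffected. If $S\subseteq U_i$ contains a trimmed job, Lemma 1 gives, in the new graph,
$$\tilde x^i(N(S))-|S|\ge\tilde x^i(N(S))/k\ge k.$$
So $\tilde x$ still has value $\ell-\eta$.

A nurse is now adjacent to at most $Q$ shifts, and hence has degree at most $Qd$. All degrees are thus at most $Qk^2=36k^6\log_2^3\Delta$. This is at most $\sqrt\Delta$, because $\Delta>k^{100}\ge2^{100}$. □

### 4.3. Rounding a sparse instance

**Proposition 3.** *Consider a $d$-skilled instance of maximum degree at most $\Delta\ge2$, with a fractional solution $x$ of value $k>0$. Let $\varepsilon,\gamma\in(0,1)$ satisfy*
$$\gamma^2\varepsilon k\ge36\ln\Delta,\qquad d\le(1-\varepsilon)(1-\mathrm e\gamma)k.\tag{5}$$
*Then one can find in expected polynomial time a partition of value at least*
$$q=k-\frac{d}{\mathrm e(1-\varepsilon)}-2\gamma k.$$

*Proof.* By (5), we have $\gamma<1/\mathrm e$ and $q\ge(1-1/\mathrm e-\gamma)k>0$. Put each nurse $v$ in $V_i$ with probability $x^i_v$, independently of the other nurses.

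For a nonempty set $A\subseteq U_i$, define
$$t_A=x^i(N(A)),\qquad \bar A=\{u\in U_i:\ x^i(N(u)\setminus N(A))\le\varepsilon k\},\qquad\rho_A=|\bar A|+k-t_A.$$
Call $A$ a *seed* if it is linked and $t_A\ge\varepsilon k|A|$. Note that $A\subseteq\bar A$ and that
$$x^i(N(u)\cap N(A))\ge(1-\varepsilon)k\qquad\text{for all }u\in\bar A.\tag{6}$$
In particular, all jobs of $\bar A$ are within distance $2$ of $A$.

**Claim 3.** *For every connected $S\subseteq U_i$, a seed $A$ with $A\subseteq S\subseteq\bar A$ can be found in polynomial time.*

Start with a single job of $S$, which forms a seed. If $S\not\subseteq\bar A$, connectivity gives a job $u\in S\setminus\bar A$ that shares a nurse with a job of $S\cap\bar A$. This job $u$ is within distance $4$ of $A$, and adding it to $A$ increases $t_A$ by more than $\varepsilon k$. So $A\cup\{u\}$ is again a seed. Repeating this step proves the claim.

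For a seed $A\subseteq U_i$, let $\nu_A$ be the size of a maximum matching between $\bar A$ and $V_i\setminus N(A)$. Set
$$Y_A=|V_i\cap N(A)|+\nu_A,\qquad\mu_A=t_A+(1-1/\mathrm e)\max\{\rho_A,0\}.$$
Let $B_A$ be the event $Y_A<(1-\gamma)\mu_A$. It is determined by the nurses of $N(\bar A)$, which are within distance $3$ of $A$.

**Claim 4.** *We have $\Pr[B_A]\le\Delta^{-18|A|}$.*

For every $S\subseteq\bar A$, inequality (2) applied to $S\cup A$ gives $x^i(N(S)\setminus N(A))\ge|S|+k-t_A$. Equivalently,
$$|\bar A\setminus S|+x^i(N(S)\setminus N(A))\ge\rho_A.$$
By the max-flow min-cut theorem, there are numbers $y_{uv}\ge0$ on the edges between $\bar A$ and $V\setminus N(A)$ such that
$$y_u:=\sum_vy_{uv}\le1,\qquad\sum_uy_{uv}\le x^i_v,\qquad\sum_uy_u\ge\max\{\rho_A,0\}.$$

Let each nurse $v\in V_i\setminus N(A)$ independently propose to at most one job, choosing $u$ with probability $y_{uv}/x^i_v$. Overall, $u$ receives a proposal with probability
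$$1-\prod_v(1-y_{uv})\ \ge\ 1-\mathrm e^{-y_u}\ \ge\ (1-1/\mathrm e)y_u.$$
The jobs that receive a proposal can be matched simultaneously. Hence $\mathbb E\,Y_A\ge\mu_A$.

As a function of $V_i$, the quantity $Y_A$ is the rank in the direct sum of a free matroid and a transversal matroid. Since $\mu_A\ge t_A\ge\varepsilon k|A|$, the claim follows from (3) and (5).

**Claim 5.** *If $B_A$ does not hold, then $|N(S)\cap V_i|-|S|\ge q$ whenever $A\subseteq S\subseteq\bar A$.*

At most $|\bar A\setminus S|$ edges of the matching defining $\nu_A$ have their job outside $S$. Also, $N(S)$ contains $N(A)$. Therefore $|N(S)\cap V_i|\ge Y_A-|\bar A\setminus S|$. Using $|\bar A|=\rho_A+t_A-k$, we obtain
$$|N(S)\cap V_i|-|S|\ \ge\ Y_A-|\bar A|\ \ge\ k-\gamma t_A-\beta\rho_A,$$
where $\beta=1-(1-\gamma)(1-1/\mathrm e)$ lies in $[1/\mathrm e,\,1/\mathrm e+\gamma]$.

Let $\alpha=d/((1-\varepsilon)k)$. By (6) and Lemma 1, we have $|\bar A|\le\alpha t_A$, and so
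$$\rho_A\le k-(1-\alpha)t_A.$$
The threshold enters at this point. By (5), we have $\alpha\le1-\mathrm e\gamma$, and hence $\beta(1-\alpha)\ge\gamma$. Since $t_A\ge k$,
$$\gamma t_A+\beta\rho_A\ \le\ \beta k-\bigl(\beta(1-\alpha)-\gamma\bigr)t_A\ \le\ \beta\alpha k+\gamma k\ \le\ \frac{\alpha k}{\mathrm e}+2\gamma k\ =\ k-q.$$
This proves the claim.

The algorithm proceeds as follows. While the current partition has value less than $q$, it finds a connected violating set $S$ by Observation 1, computes a seed $A$ by Claim 3, and resamples the nurses of $N(\bar A)$. By Claim 5, the event $B_A$ holds each time it is resampled. By Claim 4 and Lemma 2, the expected number of iterations is at most $|U|$. □

*Proof of Theorem 3.* Let $k=\lfloor z^*\rfloor-1$ and $R=\lceil(dk\ln k)^{1/3}\rceil$. It suffices to obtain value $z^*-d/\mathrm e-O(R)$. If $R\ge d/1000$, item 1 of Proposition 2 does so. Assume therefore that $R<d/1000$.

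Apply Lemma 4 with the value $k+1$. This gives a fractional solution of value $k$ on a subgraph of maximum degree at most $\Delta=k^{200}$. Set
$$\varepsilon=R/d,\qquad\gamma=85R/k.$$
Then $\gamma^2\varepsilon k=7225R^3/(dk)\ge36\ln\Delta$, which is the first condition of (5).

We have $d/(1-\varepsilon)\le d+2R$ and $\mathrm e\gamma k\le232R$. So both $\gamma<1$ and the second condition of (5) follow from $k\ge d+234R$. If $k\ge2d$, this inequality holds because $R<d/1000$. If $k<2d$, then $R=O((d^2\ln d)^{1/3})$, and it holds by the hypothesis on $z^*$ when $C$ is large enough.

Proposition 3 now gives a partition of value at least $k-d/\mathrm e-171R$. Restoring the deleted edges cannot decrease its value. □

### 4.4. Consequences

**Corollary 2.** *Fix $\kappa>0$ and $\varepsilon>0$, let $d$ be sufficiently large, and consider the $d$-skilled instances with $z^*\ge\kappa d$.*

1. *If $\kappa<1$, one of them has $\mathrm{OPT}=0$, and achieving any positive approximation ratio on them is NP-hard.*
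2. *If $\kappa>1$, let $\theta=1-1/(\mathrm e\kappa)$. A partition of value at least $(\theta-\varepsilon)z^*$ can be found in expected polynomial time. Some instance has $\mathrm{OPT}\le(\theta+\varepsilon)z^*$, and finding a partition of value at least $(\theta+\varepsilon)\mathrm{OPT}$ is NP-hard.*

*Proof.* Item 1 follows from Theorem 1, since $d-2\ge\kappa d$ for large $d$.

For item 2, Theorem 3 applies. Its loss, divided by $z^*$, is at most $1/(\mathrm e\kappa)+C(\ln z^*/z^*)^{1/3}$. The last term tends to $0$ uniformly as $d\to\infty$. The two negative statements follow from Theorem 2 with $k=\lceil\kappa d\rceil$. □

These limits also apply to strengthened formulations. Let $b$ be any upper bound on $\mathrm{OPT}$ that is computable in polynomial time, such as the value of the relaxation after adding a polynomially separable family of valid inequalities. Unless $\mathrm P=\mathrm{NP}$, the bound $b$ cannot separate the two cases of Theorem 1 or those of Theorem 2. With the parameters of these theorems, there are then instances with $b\ge d-2$ and $\mathrm{OPT}=0$, and instances with $b\ge k$ and $\mathrm{OPT}\le k-(1/\mathrm e-\varepsilon)d$.

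## 5. Conclusion

For nurses with at most $d$ skills per shift, the worst-case behavior of the MBCMVBP changes abruptly near $z^*=d$. Up to $d-2$, finding any positive surplus is NP-hard. From $d+C(d^2\ln d)^{1/3}$ on, the natural formulation yields a $(1-1/\mathrm e-o(1))$-approximation as $d\to\infty$. For every fixed $\kappa>1$, its ratio on instances with $z^*\ge\kappa d$ is asymptotically the best achievable. These are worst-case statements with large constants, and they do not exclude practical gains from further inequalities.

Three cases remain open:

- The jump is located only within a window of width $O((d^2\ln d)^{1/3})$.
- When $z^*$ is of order $d^2/\ln d$ or more, we place the additive gap only between $(1/\mathrm e-o(1))d$ and $(1+o(1))d$.
- The number of shifts in Theorem 2 grows as $\varepsilon\to0$, so a constant smaller than $1/\mathrm e$ may be attainable with two shifts.
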